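# Capped Optimal Designs Determine the Regret of Linear Bandits in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-sided matching market with $N$ players, $K$ arms and $d$-dimensional arm contexts, players must learn linear preferences while competing for arms. The best known player-optimal regret is $O(\max\{d,\,Nd\max_j\pi^*_j\}\log T/\Delta^2)$, where $\pi^*$ is a G-optimal design, $T$ is the horizon and $\Delta$ is the preference gap. We determine the optimal rate. Let $\rho$ be the value of the G-optimal design problem with every weight capped at $1/N$, and let $\Gamma=\min\{N,\rho\}$. We give a deterministic decentralized algorithm with regret
$$O\big((\Gamma/\Delta^2+d/\Delta)\log(KT)\big)$$
for every player and every horizon, under arbitrary strict preferences. The leading coefficient never exceeds the previous one. It is smaller by a factor of at least $d/N$ whenever $d\ge N$, and can be smaller by a factor of order $N/d$ when $d\le N$. We prove matching asymptotic lower bounds over the whole range of $\Gamma$. If the market has known utility offsets and outside options, the rate is optimal for every set of contexts.

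## 1 Introduction

Two-sided matching models the assignment of workers to firms and of students to schools. Given everyone's preferences, the algorithm of Gale & Shapley (1962), abbreviated GS, finds the stable matching that is best for the proposing side. On online platforms, preferences often have to be learned from repeated matches. Liu et al. (2020) cast this as a bandit problem in which each player's regret is measured against its stable partner.

When arms are numerous, their features should shorten the learning. Anonymous (2027) studies linear preferences over fixed arm contexts. Their algorithm, CETGS, samples a G-optimal design $\pi^*$ and then runs GS. They prove the bounds
$$O\big(\max\{d,\,Nd\max_j\pi^*_j\}\log T/\Delta^2\big)\qquad\text{and}\qquad\Omega\big(\max\{N/\Delta^2,\,d/\Delta\}\log T\big).$$

Two questions remain. When $d\gg N$, the bounds differ, and it is unclear whether the dimension belongs in the leading term. When $d\ll N$, players queue for the few arms that support $\pi^*$. The lower bound justifies this cost only in a market where one arm cannot be learned from the others, so it does not tell us which contexts make competition expensive.

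We answer both questions with one quantity $\Gamma$, which is computed from the contexts and lies between $\min\{N,d\}$ and $N$. We make three contributions. (1) We introduce exploration by a capped design, which spreads players over informative arms. It has regret $O(\rho\log(KT)/\Delta^2)$, and $\rho$ can be $O(d)$ however large $N$ is. (2) For large $d$, we let each player sort its arms from the top down, only as far as GS requires. This removes $d$ from the leading term. Together the two algorithms have regret $O((\Gamma/\Delta^2+d/\Delta)\log(KT))$ (Theorem 5.2). (3) We show that both terms are necessary (Theorems 5.3 and 5.4).

## 2 Related Work

**Bandit Learning in Matching Markets.** Without contexts, Zhang et al. (2022) and Kong & Li (2023) obtain player-optimal regret $O(K\log T/\Delta^2)$. Kong et al. (2024) interleave elimination with GS, as our second algorithm does, and obtain $O((N^2/\Delta^2+K/\Delta)\log T)$. The factor $N^2$ remains in the risk-sensitive extension of Kunisetty & Ghosh (2026). Sankararaman et al. (2021) prove a lower bound of order $(N/\Delta^2+K/\Delta)\log T$, which Wang & Li (2025) attain under serial dictatorship. Xu et al. (2026) characterize asymptotic regret in centralized serial dictatorships. Our lower bounds use the blocking idea of Sankararaman et al.

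**Contextual Matching Markets.** Parikh et al. (2024) and Lin et al. (2026) allow contexts to change over time, and their gap-dependent bounds are quadratic in $d$. The closest work is Anonymous (2027), from which we take the model and the use of edge coloring to avoid collisions. Appendix A compares the bounds.

**Experimental Design and Scheduling.** Designs with bounded weights are classical (Wynn, 1982; Fedorov, 1989). We round them with the matrix potential of Ahlswede & Winter (2002), derandomized as in Wigderson & Xiao (2008). We also use volumetric spanners (Hazan et al., 2013; Bhaskara et al., 2023), separate samples for each accuracy level (Auer, 2002), communication through actions (Boursier & Perchet, 2019), and the work–depth analysis of greedy schedules (Graham, 1966; Brent, 1974).

## 3 Problem Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K$. We identify an arm with its index. The contexts $C_1,\dots,C_K$ span $\mathbb R^d$. Player $p_i$ has an unknown vector $\theta_i$ and pairwise distinct means
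$$\mu_{i,j}=b_{i,j}+\langle\theta_i,C_j\rangle\in(0,1].$$
The *offset* $b_{i,j}$, such as a posted wage, is known to $p_i$. The model of Anonymous (2027) is the case $b=0$.

In each round, each player proposes to one arm or abstains. An arm accepts the proposer it ranks highest under a strict ranking. The rewards of a pair $(i,j)$ are i.i.d. with mean $\mu_{i,j}$ and 1-subgaussian noise, independently across pairs. An unmatched player receives zero. Each player observes its own reward and the realized matching $\bar A(t)$, and there is no other communication.

The horizon $T\ge2$, contexts, arm rankings and player indices are common knowledge. If the last three are not, the index phase of Anonymous (2027) supplies them at an additive cost of $NK$, as it does for CETGS.

A matching is stable if no player and arm prefer each other to their current outcomes, where being unmatched is worst. Let $m^*$ be the player-optimal stable matching and $\mu_i^*=\mu_{i,m_i^*}$. Giving an unmatched player mean zero, define
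$$\mathrm{Reg}_i(T)=\mathbb E\sum_{t=1}^T\big(\mu_i^*-\mu_{i,\bar A_i(t)}\big),\qquad \mathrm{Reg}^+_i(T)=\mathbb E\sum_{t=1}^T\big(\mu_i^*-\mu_{i,\bar A_i(t)}\big)_+ .$$
Our upper bounds hold for the larger quantity $\mathrm{Reg}_i^+$, whose summand we call the *loss*. Our lower bounds hold for $\mathrm{Reg}_i$.

Arm $j$ is *good* for $p_i$ if $\mu_{i,j}\ge\mu_i^*$, and *bad* otherwise. We use the gap of Kong et al. (2024),
$$\Delta=\min\{\mu_{i,j}-\mu_{i,j'}:\ i\in[N],\ j\text{ good for }p_i,\ \mu_{i,j'}<\mu_{i,j}\}.$$
The analysis of CETGS uses $\Delta_{\rm top}$, the smallest gap among any player's best $\min\{N+1,K\}$ arms. A player has at most $N$ good arms (Lemma E.1), so $\Delta\ge\Delta_{\rm top}$.

Write $V(\pi)=\sum_j\pi_jC_jC_j^\top$. For singular $V$, we define $\|x\|^2_{V^{-1}}$ by the pseudoinverse if $x$ is in the range of $V$, and as $\infty$ otherwise. An arm serves one player per round, so it can receive at most a $1/N$ share of the players' time. Let $\Pi_N$ be the set of distributions on $[K]$ with all weights at most $1/N$, and put
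$$\rho=\min_{\pi\in\Pi_N}\max_j\|C_j\|^2_{V(\pi)^{-1}},\qquad\Gamma=\min\{N,\rho\}.$$
By Lemma E.2, every uncapped G-optimal design $\pi^*$ satisfies
$$d\le\rho\le\max\{d,\,Nd\max_j\pi_j^*\}\le\max\{d,N\}.\tag{1}$$

Throughout, $L=\lceil350\log(2KT)\rceil$. All computations break ties by a fixed rule, so players with the same inputs obtain the same output.

## 4 Algorithm for Markets with Low-Dimensional Contexts

Our first algorithm explores a capped design and then runs GS. The design has at least $N$ support points, and making every player visit all of them may be too costly. We therefore build the schedule greedily.

Let $\pi$ attain $\rho$, and set $y_j=(\rho V(\pi))^{-1/2}C_j$.

**Algorithm 1** (capped-design exploration). For stages $h=1,2,\dots$:

1. Set $Y_i=0\in\mathbb R^{d\times d}$ for every $i$.
2. For $\lceil4^{h+1}\rho L\rceil$ rounds, play a matching $m$ of all players that maximizes $\sum_i y_{m_i}^\top e^{-Y_i}y_{m_i}$, and add $y_{m_i}y_{m_i}^\top$ to each $Y_i$.
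3. Each player estimates its means by least squares on this stage's rewards, accounting for its offsets, and sorts the arms by decreasing estimate.
4. Let $\sigma_i$ be the longest initial segment, of length at most $2^{h+1}$, in which each estimate exceeds all later estimates by more than $2^{-h}$.
5. The players broadcast their lists simultaneously in $2^hL$ rounds. Player $p_i$ sends a bit by proposing to $a_i$ or abstaining.
6. Everyone simulates GS on these lists. If all players are matched, they play that matching until the horizon.

The schedule in Line 2 does not depend on rewards, so everyone can compute it. Line 5 has enough rounds because $2\lceil\log_2(K+1)\rceil\le L$.

### 4.1 Theoretical Results

**Theorem 4.1.** *In every market, Algorithm 1 satisfies $\mathrm{Reg}_i^+(T)\le42\rho L/\Delta^2+1$ for every player.*

The proof is in Appendix B. By (1), $\rho$ never exceeds the coefficient of CETGS.

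The difference can be large. Take the contexts $e_1,\dots,e_d$, and on each axis $r$ add $N$ contexts $ce_r$ with distinct $c\in[1/2,1)$. The unique G-optimal design is uniform on $e_1,\dots,e_d$, so CETGS has coefficient $\max\{d,N\}$. The uniform distribution on the added arms belongs to $\Pi_N$ and has $V\succeq I/(4d)$. Hence $\rho\le4d$ for every $N$.

## 5 Algorithm for Markets with High-Dimensional Contexts

Suppose now that $d\ge7N$. Estimating all of $\theta_i$ would cost order $d\log T/\Delta^2$. Instead, a player should take many samples only from arms that are good or nearly good, although it does not know $\mu_i^*$. It should also avoid repeatedly displacing players who already hold an arm. A private search tree addresses the first requirement, and a public schedule addresses the second.

The algorithm runs in stages $h=1,2,\dots$. Each stage discards all earlier data. A *batch* consists of $L$ recorded rewards of one player from one arm.

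**The search tree.** In stage $h$, each player has a binary tree. Its nodes at level $\ell\in\{0,\dots,h\}$ are the intervals $((k-1)2^{-\ell},k2^{-\ell}]$ for $k\in[2^\ell]$. A node $I$ is *open* once it has been assigned a set $W_I$ of arms, called its *window*. Initially only the root is open, with window $[K]$.

For an open internal node $I$ at level $\ell$, the player chooses $S_I\subseteq W_I$ such that
$$|S_I|\le3d,\qquad \|C_j\|^2_{G_I^{-1}}\le1\ \text{ for all }j\in W_I,\qquad\text{where }G_I=\sum_{s\in S_I}C_sC_s^\top.\tag{2}$$
Lemma E.3 provides such a set. An arm of $S_I$ is *pending at $I$* while the player has fewer than $4^\ell$ batches from it. The node is *complete* when no arm is pending at it.

On completion, the player computes least-squares estimates $\hat\mu^I_j$ for $j\in W_I$. It uses only the batches numbered in $(4^{\ell-1},4^\ell]$ from each arm of $S_I$. It then opens each child $J$ with
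$$W_J=\{j\in W_I:\operatorname{dist}(\hat\mu_j^I,J)\le|J|/4\}.$$
The *priority* of an arm is the largest $\sup I$ among nodes at which it is pending, or $-\infty$ if there are none.

**The preference list.** The player builds a list by scanning the leaves from highest to lowest. At a leaf $J$, it waits until both $J$ and the next lower leaf $J^-$ are open. For the lowest leaf, take $W_{J^-}=\emptyset$.

- If $W_J$ has no unlisted arm, it moves on.
- If $W_J$ has an unlisted arm and $W_J\cup W_{J^-}$ has no other, it appends that arm and moves on.
- Otherwise it raises a *flag* and ends the scan.

The scan also ends once $N$ arms are listed.

**The public schedule.** The public state consists of each player's last published list $\sigma_i$ and flag, together with a set $Q$ of arms that everyone has finished sampling.

**Algorithm 2** (top-down search with GS, stage $h$). Start with $Q$ and all lists empty, and all flags down. Repeat the following *block*:

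1. Simulate GS. Player $p_i$ proposes along $\sigma_i$ and stops if the list is exhausted or its next arm is outside $Q$. The matched players are *holders*.
2. If an unmatched player has exhausted its list and its published flag is raised, begin stage $h+1$.
3. In index order, each unmatched player claims the first two arms of $\sigma_i$ that are neither in $Q$ nor already claimed, or as many as exist. A player with two claims is a *host*. The other unmatched players are *searchers*. Let $B$ be the set of claimed arms, so $|B|\le2N$.
4. If $|Q\cup B|>3N$, abstain until the horizon. This happens only after an estimation failure.
5. Play $4^h$ *steps* using Algorithm 3, and then add $B$ to $Q$.

In each step, searcher $p_i$ has a public set $R_i$ of $4N-|B|$ arms outside $Q\cup B$. Enough arms exist because $K\ge d\ge7N$. In the first step of a block, $R_i$ consists of the eligible arms of lowest index. In later steps, it consists of those of highest priority.

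**Algorithm 3** (one step).

1. Build a bipartite multigraph between players and arms.
   - Every player has one edge, called a *visit*, to each arm of $B$.
   - A holder has $2N-|B|$ further edges to its held arm.
   - A host has $2N-|B|$ further edges, divided as evenly as possible between its claims.
   - A searcher has one edge to each arm of $R_i$. Split its vertex into two vertices with $2N$ edges each.
2. Properly color the edges with $2N$ colors. A *frame* spends two rounds on each color. A holder or host plays its arm of that color twice. A searcher plays its two arms of that color in either order.
3. Play $L$ frames. Everyone records one batch from each arm of $B$, and each searcher records one batch from each arm of $R_i$. Update the trees and private lists.
4. Play $L$ more frames without recording. Each searcher sends one bit per color through the order of its two pulls. It publishes its list, its flag and its next set $R_i$.

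Every player vertex has degree $2N$. A held arm has degree at most $2N$, a claimed arm at most $N+N$, and any other arm at most $N$. Kőnig's theorem therefore provides the coloring, and every player vertex sees every color. The arms of one color are distinct, so no choice of orders causes a collision.

A searcher can send $2NL$ bits and needs at most $5N\lceil\log_2(K+1)\rceil+1$. A step lasts $8NL$ rounds.

### 5.1 Theoretical Results

**Theorem 5.1.** *If $d\ge7N$, Algorithm 2 satisfies $\mathrm{Reg}_i^+(T)\le1334NL/\Delta^2+270dL/\Delta+1$ for every player.*

The proof is in Appendix C. Combining the algorithms gives our main result.

**Theorem 5.2.** *Run Algorithm 1 if $d<7N$ and Algorithm 2 otherwise. For every market, player and horizon,*
$$\mathrm{Reg}_i(T)\le\mathrm{Reg}_i^+(T)\le1400\left(\frac{\Gamma}{\Delta^2}+\frac d\Delta\right)L.$$

*Proof.* By (1), $\rho\le7\Gamma$ if $d<7N$, and $\Gamma=N$ otherwise. Apply Theorems 4.1 and 5.1. □

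For the lower bounds, the noise is standard Gaussian and every arm ranks the players as $p_1\succ\dots\succ p_N$. A policy may be centralized and may know the horizon and all offsets. Call $\theta$ *admissible* if it gives strict preferences and means in $(0,1]$. A policy is *consistent* if $(\mathrm{Reg}_i(T))_+=o(T^\alpha)$ for every player, every $\alpha>0$ and every admissible $\theta$. Write
$$\mathcal R=\liminf_{T\to\infty}\frac{\max_i\mathrm{Reg}_i(T)}{\log T}.$$
Below, $c>0$ is an absolute constant.

**Theorem 5.3** (no offsets). *Let $N,d\ge2$, let $\min\{N,d\}\le\gamma\le N$, and let $0<\delta\le1/(100N)$. There is a market with $b=0$, $\gamma\le\Gamma\le8\gamma$ and $\Delta\ge\delta$ on which every consistent policy has*
$$\mathcal R\ge c\,(\Gamma/\delta^2+d/\delta).$$
*If also $\delta\le1/N^2$, the market can be chosen with $\Delta_{\rm top}\ge\delta$.*

An *outside option* is an arm with zero context, whose value is therefore its known offset. Adding outside options does not change $\rho$, because any weight on them can be moved to the original $K\ge N$ arms.

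**Theorem 5.4** (every context set). *Let $4\le N\le K$, take any contexts $C_1,\dots,C_K$ spanning $\mathbb R^d$, and add $N$ outside options. For every sufficiently small $\delta>0$, there are offsets and preferences with $\Delta\ge\delta$ on which every consistent policy has*
$$\mathcal R\ge c\,(\Gamma/\delta^2+d/\delta).$$

Both proofs are in Appendix D. A statement about every context set needs some extension of the basic model. For example, if $d=1$ and $b=0$, positivity of the means reveals every ranking.

**Discussion of the earlier lower bound.** In the construction of Anonymous (2027), one context lies outside the span of the others. Its variance under a design $\pi\in\Pi_N$ is $1/\pi_j\ge N$, so $\Gamma=N$. Their lower bound thus concerns the largest possible value of $\Gamma$ and is consistent with Theorem 5.2.

**Discussion of the tabular case.** One-hot contexts have $d=K$ and $\Gamma=N$, so Theorem 5.2 gives $O((N/\Delta^2+K/\Delta)\log(KT))$ for arbitrary arm rankings. Other contexts can lower both terms: $K$ becomes $d$, and $N$ becomes $\Gamma$.

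## 6 Conclusion

The optimal logarithmic regret in linear matching markets has order $(\Gamma/\Delta^2+d/\Delta)\log T$. Its leading coefficient is the smaller of the number of players and the value of a design problem that respects arm capacities. Our upper bound holds at every horizon, with unoptimized constants, while our lower bounds are asymptotic in $T$. We have not treated markets with ties or players who cannot observe the realized matching.

## A Table of Comparisons

| Reference | Order of the coefficient of $\log T$ | Setting |
|---|---|---|
| Kong & Li (2023) | $K/\Delta_{\rm top}^2$ | tabular |
| Kong et al. (2024) | $N^2/\Delta^2+K/\Delta$ | tabular |
| Wang & Li (2025) | $N/\Delta^2+K/\Delta$, with their gap | tabular, serial dictatorship |
| Anonymous (2027) | $\max\{d,Nd\max_j\pi_j^*\}/\Delta_{\rm top}^2$ | linear |
| **This paper** | $\min\{N,\rho\}/\Delta^2+d/\Delta$ | linear, upper and lower bound |

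## B Proof of Theorem 4.1

Let $\mathcal F$ be the event that some estimate in some stage $h\le T$ has error greater than $2^{-h}/8$. The schedule is deterministic and $L\ge\log(Nd)$. By Lemma B.1, each error is therefore subgaussian with variance proxy at most $1/(4^hL)$. Hence
$$\mathbb P(\mathcal F)\le2NKTe^{-L/128}\le1/T,$$
and $\mathcal F$ contributes at most 1 to the regret.

Outside $\mathcal F$, every $\sigma_i$ is an initial segment of the true ranking. By Lemma E.1, the players can commit only to $m^*$.

Suppose $\Delta>\frac54 2^{-h}$. Then a player has at most $2^h$ good arms. The estimate of each good arm exceeds that of every worse arm by more than $2^{-h}$. All good arms are thus listed, and the players commit.

It follows that every stage that begins satisfies $2^h\le5/(2\Delta)$. This includes $h=1$ because $\Delta\le1$. Stage $h$ lasts at most $4^{h+1}\rho L+1+2^hL\le5\cdot4^h\rho L$ rounds. The total time before commitment is at most
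$$5\cdot\frac43\cdot\frac{25}{4\Delta^2}\,\rho L\le\frac{42\rho L}{\Delta^2}.\qquad\square$$

**Lemma B.1.** *After $M\ge4\rho\log(Nd)$ rounds of Line 2, the Gram matrix $G_i$ of the contexts played by $p_i$ satisfies $\|C_j\|^2_{G_i^{-1}}\le4\rho/M$ for all $i,j$.*

*Proof.* We have $\|y_j\|\le1$ and $\sum_j\pi_jy_jy_j^\top=I/\rho$. Put $\Phi=\sum_i\operatorname{tr}e^{-Y_i}$. For $\|y\|\le1$, we have $e^{-yy^\top}\preceq I-yy^\top/2$. The Golden–Thompson inequality gives
$$\operatorname{tr}e^{-Y_i-yy^\top}\le\operatorname{tr}e^{-Y_i}-\tfrac12y^\top e^{-Y_i}y.$$

The matrix $x_{i,j}=\pi_j$ has row sums 1 and column sums at most 1. It is therefore a convex combination of matchings of all players. Its weight in the objective of Line 2 is $\Phi/\rho$, so the chosen matching has at least this weight. Each round thus multiplies $\Phi$ by at most $1-1/(2\rho)$.

After $M$ rounds, $\Phi\le Nd\,e^{-M/(2\rho)}$. Hence
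$$\lambda_{\min}(Y_i)\ge M/(2\rho)-\log(Nd)\ge M/(4\rho).$$
Finally, $\|C_j\|^2_{G_i^{-1}}=\|y_j\|^2_{Y_i^{-1}}$. □

## C Proof of Theorem 5.1

Draw in advance an independent infinite sequence of batches for each stage, player and arm, and reveal these as rewards are recorded. This preserves the law of the process, since the decision to record a reward precedes its observation. These sequences determine every window and estimate. The schedule determines only when they become available.

Every stage plays a block before it can end. Thus only stages with $2^h\le T$ begin within the horizon, and these stages have fewer than $2T$ internal nodes per player. Let $\mathcal F$ be the event that
$$|\hat\mu_j^I-\mu_{i,j}|>|I|/8$$
for some player $p_i$, some such node $I$, and some $j\in W_I$.

For a node at level $\ell$, the sets $W_I$ and $S_I$ depend only on batches numbered at most $4^{\ell-1}$. Its estimates use at least $\frac34 4^\ell L$ later rewards from each arm of $S_I$. By (2), conditionally on the earlier batches, each error is subgaussian with variance proxy at most $4/(3\cdot4^\ell L)$. Therefore
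$$\mathbb P(\mathcal F)\le4NKTe^{-3L/512}\le1/T.$$

For the rest of this appendix we work outside $\mathcal F$. We let the last block run to completion, which can only increase the loss.

By Lemma C.2(d), every stage that begins satisfies $2^h\le5/\Delta$. Summing Lemma C.3 over these stages gives
$$\mathrm{Reg}_i^+(T)\le40\cdot\frac43\cdot\frac{25NL}{\Delta^2}+27\cdot2\cdot\frac{5dL}{\Delta}+1,$$
which proves the theorem. □

Fix a stage $h$. Call an internal node $I$ *needed* by $p_i$ if $\sup I\ge\mu_i^*-2^{-h}$. Every ancestor of a needed node is needed.

**Lemma C.1.** *For every player $p_i$:*

*(a) Every window satisfies $\{j:\mu_{i,j}\in I\}\subseteq W_I\subseteq\{j:\operatorname{dist}(\mu_{i,j},I)\le|I|/2\}$.*

*(b) Its list is an initial segment of its true ranking.*

*(c) If its flag is raised, its two best unlisted arms differ in mean by at most $\frac52 2^{-h}$.*

*(d) Once all needed nodes are complete, its list contains all good arms or its flag is raised.*

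*Proof.* Part (a) holds at the root. It passes to a child $J$ because the parent's errors are at most $|J|/4$.

When the scan reaches a leaf $J$, all arms in the windows of higher leaves are listed. By (a), every unlisted arm then has mean at most $\sup J$. An arm appended at $J$ has mean at least $\inf J-2^{-h}/2$. A better unlisted arm would have its mean in $J\cup J^-$ and would belong to $W_J\cup W_{J^-}$. The rule excludes this, proving (b).

If the flag is raised at $J$, two unlisted arms have means at least $\sup J-\frac52 2^{-h}$. This proves (c).

For (d), let $J$ be the leaf containing $\mu_i^*$. Every leaf from the top through $J^-$ has a needed parent and is therefore open. The scan passes $J$ unless it has raised the flag or listed $N$ arms. Passing $J$ lists all good arms by (a). Listing $N$ arms does so by (b) and Lemma E.1. □

Call a player *settled* at the end of a block if both of the following hold:

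- its published list contains all its good arms, or its published flag is raised;
- every good arm on its published list lies in $Q\cup B$.

**Lemma C.2.**

*(a) Every holder holds a good arm.*

*(b) A settled player is a holder in every later block played in the stage.*

*(c) Each player claims bad arms in at most one block of the stage, and $|Q\cup B|\le3N$ always.*

*(d) The stage ends only if $\Delta\le\frac52 2^{-h}$.*

*Proof.* By Lemma C.1(b), Line 1 of Algorithm 2 is a partial run of GS on the true preferences. Lemma E.1 gives (a). It also shows that the next arm in an unmatched player's true ranking is good.

A settled player consequently cannot stop at a listed arm outside $Q$. If it is rejected by its whole list, that list omits a good arm. Its flag is then raised, and the stage ends. Otherwise it is a holder, publishes nothing and remains settled. This proves (b).

If a player claims a bad arm, all its good arms occur earlier on its list and lie in $Q\cup B$. It is therefore settled at the end of that block. At most $2N$ arms are thus claimed by players for whom they are bad. Every other claimed arm is one of the $N$ arms matched in $m^*$. This proves (c), so Line 4 never triggers.

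A player who ends the stage has been rejected by its whole list, so its best unlisted arm is good. Lemma C.1(c) gives (d). □

**Lemma C.3.** *The loss of $p_i$ in stage $h$ is at most $40NL4^h+27dL2^h$.*

*Proof.* We divide the loss into five parts.

*Visits.* At most $3N$ arms are claimed, each in one block. Visiting one takes at most two rounds in each of $2L4^h$ frames. Visits therefore cost at most $12NL4^h$. A holder, or a host with two good claims, has no other loss.

*Exceptional blocks.* The player is a host with a bad claim at most once. Next, consider blocks in which it searches and at whose end all its needed nodes are complete. After the first such block, its published list contains all good arms or its published flag is raised, by Lemma C.1(d). No good arm can be appended later.

In a second such block it makes fewer than two claims, so its whole list at that time lies in $Q\cup B$. It is then settled, and there is no third such block. These at most three exceptional blocks cost at most $24NL4^h$.

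Call its other search blocks *regular*. Some needed node is incomplete throughout each regular block. Call an arm *urgent* if it is pending at a needed node. Urgent arms have higher priority than all other arms.

Within a regular block, call a step other than the first *full* if every arm of $R_i$ is urgent at its start, and *short* otherwise. No rewards are recorded between the choice of $R_i$ and the start of that step, so the priorities used are current.

*Short steps.* Arms of $Q$ have at least $4^h$ batches and are never pending. In a short step, every urgent arm thus lies in $B\cup R_i$ and receives a batch.

Let $\lambda$ be the smallest level with an incomplete needed node at the start of a step. It never decreases, and all needed nodes at level $\lambda$ are open. Each short step gives a batch to every arm pending at those nodes. At most $4^\lambda$ short steps therefore start with a given $\lambda$. There are at most $(4^h-1)/3$ short steps in all, and they cost at most $\frac83NL4^h$.

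*Full steps.* Charge each arm of $R_i$ to a needed node at which it is pending. Each charge accounts for $2L$ pulls and adds one batch. A node at level $\ell$ therefore receives at most $3d4^\ell$ charges.

Since $\ell<h$, a needed node $I$ at level $\ell$ has $\sup I\ge\mu_i^*-\frac12 2^{-\ell}$. By Lemma C.1(a), its arms have means at least $\sup I-\frac32 2^{-\ell}$. Each pull charged to it loses at most $2^{1-\ell}$. The loss is zero unless
$$\mu_i^*-\tfrac12 2^{-\ell}\le\sup I<\mu_i^*+\tfrac32 2^{-\ell}.$$
At most two nodes per level satisfy this condition. Apart from visits, full steps cost at most
$$\sum_{\ell<h}2\cdot3d4^\ell\cdot2L\cdot2^{1-\ell}\le24dL2^h.$$

*First steps.* The total number of charges is at most $\sum_{\ell<h}2^\ell\cdot3d4^\ell\le3d8^h/7$, and each full step makes at least $2N$ of them. Each regular block has $4^h-1$ full or short steps. The number of regular blocks is therefore at most
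$$\frac1{4^h-1}\left(\frac{4^h-1}3+\frac{3d8^h}{14N}\right)\le\frac13+\frac{2d2^h}{7N}.$$
Their first steps cost at most $\frac83NL+\frac{16}7dL2^h$.

Adding the five parts and using $4^h\ge4$ proves the lemma. □

## D Proofs of Theorems 5.3 and 5.4

Let $n_{i,j}$ be the expected number of matches between $p_i$ and arm $j$. Write
$$R_T=\max_i\mathrm{Reg}_i(T),\qquad\Lambda_T=(2/9-o(1))\log T/\delta^2.$$
We begin with a standard change of measure. The induction that handles negative regret also appears in Xu et al. (2026).

**Lemma D.1.** *Let $\theta$ be admissible. Suppose that, for every $t\in(2\delta,3\delta)$, replacing $\theta_i$ by $\theta_i+tu$ keeps all means in $(0,1]$ and makes $p_i$ prefer some arm outside $\{m_1^*,\dots,m_i^*\}$ to $m_i^*$. Then under $\theta$, every consistent policy satisfies*
$$\sum_jn_{i,j}\langle u,C_j\rangle^2\ge\Lambda_T.$$

*Proof.* In any admissible instance, let $Z_k$ count the rounds in which at least one of $p_1,\dots,p_k$ misses its stable arm, with $Z_0=0$. If $p_k$ is the first player to miss, it loses at least an instance-dependent constant $g>0$. Hence
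$$\mathrm{Reg}_k(T)\ge g\,\mathbb E[Z_k-Z_{k-1}]-\mathbb E Z_{k-1}.$$
By induction, $\mathbb EZ_N=o(T^\alpha)$ for every $\alpha>0$.

Only finitely many values of $t$ create ties. Choose any other value, and call the resulting instance $\theta'$. Its stable matching differs from that of $\theta$. Let $E$ be the event that the stable matching of $\theta$ is realized in more than $T/2$ rounds. Markov's inequality gives
$$\mathbb P_\theta(E^c)+\mathbb P_{\theta'}(E)=o(T^{\alpha-1}).$$
By the Bretagnolle–Huber inequality, $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\ge(1-o(1))\log T$. By the chain rule, this divergence equals $\frac{t^2}2\sum_jn_{i,j}\langle u,C_j\rangle^2$. Now use $t<3\delta$. □

### D.1 Proof of Theorem 5.3

It suffices to prove a lower bound of the order of the larger of $\gamma/\delta^2$ and $d/\delta$.

**Case 1: $d\le\gamma/\delta$.** Put $q=\lfloor N/\gamma\rfloor$, $n=N-q$ and $\beta=1-4\delta$. Then $N/(2\gamma)\le q\le N/2$ and $\beta^{3N}\ge7/8$.

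*Contexts.* Use the vectors $\beta^{2k}e_r$, with $k\in[q]$ on axis $r=2$ and $k\in[N+1]$ on every other axis. Call the arms on axis 2 *scarce*.

A capped design puts at most $q/N$ weight on scarce arms, so $\rho\ge N/q\ge\gamma$. Conversely, put weight $1/(2N)$ on each scarce arm and $1/(2d(N+1))$ on each other arm, and increase these weights to a member of $\Pi_N$. Squared context lengths differ by a factor of at most 2, so
$$\rho\le\max\{4N/q,4d\}\le\max\{8\gamma,4d\}.$$
Either $d\le\gamma$ or $\gamma=N$. In both cases, $\gamma\le\Gamma\le8\gamma$.

*Preferences.* Every player has $\theta_{i,1}=1/2$. Set $\theta_{i,2}=\beta^{2i-1}/2$ for $i\le n$, and $\theta_{i,2}=1$ for $i>n$. Choose the remaining coordinates in $(0,1/8]$ so as to avoid ties.

For $i\le n$, the values on axis 1 are $\beta^{2k}/2$, while the scarce values are $\beta^{2i+2k-1}/2<\beta^{2i}/2$. Thus $p_i$ receives the $i$th arm of axis 1 in $m^*$. The last $q$ players receive the scarce arms.

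Every player's best $N+1$ arms lie on the first two axes. Its values on these axes differ pairwise by at least $\frac12\beta^{3N}(1-\beta)\ge\delta$. Hence $\Delta_{\rm top}\ge\delta$.

*Regret.* For $i\le n$, raising $\theta_{i,2}$ by more than $2\delta$ makes the first scarce arm better than $m_i^*$. Lemma D.1 with $u=e_2$ shows that $p_i$ makes at least $\Lambda_T$ scarce matches in expectation.

The last $q$ players share the same values for scarce arms, all at least $7/8$, and value every other arm at most $1/2$. Their total regret in a round is therefore at least $3/8$ times the number of scarce arms taken by others. Thus $qR_T\ge\frac38n\Lambda_T$. Since $n/q\ge\gamma/2$, we obtain $\mathcal R\ge\gamma/(24\delta^2)$.

**Case 2: $d>\gamma/\delta$.** Here $d>2N$, so $\gamma=N$. Take $K=d$ one-hot contexts, for which $\Gamma=N$. Set $r=N$ if $\delta\le1/N^2$, and $r=1$ otherwise. In both cases $r^2\delta\le1$.

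Each player $p_i$ with $i\ne r$ values $a_i$ at 1. Its other values are distinct and lie in $(0,1/2]$, with its best $N+1$ values separated by at least $\delta$. Player $p_r$ has $\mu_{r,j}=1/2+(r-j)\delta$ for $j\le r$, and distinct values in $[1/2-2\delta,1/2-\delta]$ for $j>r$.

Then $m_i^*=i$ for every $i$, and $\Delta\ge\delta$. If $r=N$, also $\Delta_{\rm top}\ge\delta$.

Lemma D.1 gives $n_{r,j}\ge\Lambda_T$ for $j>r$. For $j<r$, player $p_j$ never has negative regret and loses at least $1/2$ whenever $p_r$ takes $a_j$. Hence $n_{r,j}\le2R_T$. It follows that
$$R_T\ge\mathrm{Reg}_r(T)\ge\delta(d-r)\Lambda_T-2r^2\delta R_T,$$
and so $\mathcal R\ge d/(27\delta)$. □

### D.2 Proof of Theorem 5.4

Here $[K]$ and $\Pi_N$ refer to the original arms. We construct two instances with $\theta=0$, so the offsets are the means, and take the one with the larger bound. All of a player's values are chosen distinct, and unspecified values lie in $[1/8,1/4]$.

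In both instances the players have distinct favorite arms, so no player ever has negative regret. Only finitely many directions $u$ are used. For sufficiently small $\delta$, all perturbed means therefore stay in $(0,1]$, and $\Delta\ge\delta$.

**The term $d/\delta$.** Every player values its own outside option at $3/4$. Player $p_1$ values all original arms in $[3/4-2\delta,3/4-\delta]$.

Draw $J$ from a G-optimal design $\pi^*$ and put $u=V(\pi^*)^{-1}C_J/d$. By the Kiefer–Wolfowitz theorem,
$$\langle u,C_J\rangle=1,\qquad\mathbb E\langle u,C_j\rangle^2=\|C_j\|^2_{V(\pi^*)^{-1}}/d^2\le1/d.$$
Apply Lemma D.1 to each value of $u$ and average. This gives $\sum_{j\in[K]}n_{1,j}\ge d\Lambda_T$, and hence $\mathcal R\ge2d/(9\delta)$.

**The term $\Gamma/\delta^2$.** Let $k=\lfloor N/4\rfloor$, so $k\ge N/7$. Take $U$, $u$ and $s_j$ from Lemma D.3. Let $U^+$ be the union of $U$ and the $k$ arms with the largest $s_j$. Then $|U^+|\le N/2$.

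The uniform distribution on any $N$ arms belongs to $\Pi_N$. Any $N$ of the numbers $s_j$ therefore sum to at most $60N/\Gamma$. In particular,
$$\sum_{j\in U^+}s_j\le\frac{60N}\Gamma,\qquad s_j\le\frac{420}\Gamma\quad\text{for }j\notin U^+.\tag{3}$$

Each of the last $|U^+|$ players values a different arm of $U^+$ at $3/4$. Each of the first $n=N-|U^+|\ge N/2$ players values its own outside option at $3/4$, and the arms of $U$ in $[3/4-2\delta,3/4-\delta]$.

Lemma D.1 applies to every $i\le n$ and every value of $u$. Averaging gives $\sum_jn_{i,j}s_j\ge\Lambda_T$.

When one of the first $n$ players takes an arm of $U^+$, that arm's stable partner loses at least $1/2$. When it takes any other original arm, it loses at least $1/2$ itself. Thus
$$\sum_{i\le n}n_{i,j}\le2R_T\quad(j\in U^+),\qquad\sum_{j\in[K]\setminus U^+}n_{i,j}\le2R_T\quad(i\le n).$$
Together with (3), these give
$$\Lambda_T\le\frac1n\sum_{i\le n}\sum_{j\in[K]}n_{i,j}s_j\le\frac{2R_T}n\cdot\frac{60N}\Gamma+2R_T\cdot\frac{420}\Gamma\le\frac{1080R_T}\Gamma.$$
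Hence $\mathcal R\ge\Gamma/(4860\delta^2)$. □

It remains to find a small set of arms that is hard to estimate. For $U\subseteq[K]$, define
$$\rho(U)=\min_{\pi\in\Pi_N}\max_{j\in U}\|C_j\|^2_{V(\pi)^{-1}}.$$

**Lemma D.2.** *There is a set $U$ with $|U|\le k$ and $\rho(U)\ge\Gamma/(21e)$.*

*Proof.* Put $r=\min\{k,d\}$. Let $U_1$ consist of $r$ arms whose contexts span a parallelepiped of maximum volume. Project every context orthogonally onto their span, and let $z_j$ be its coordinates in this basis.

Projection does not increase volume, so any $r$ of the vectors $z_j$ have determinant at most 1 in absolute value. For any design $\pi$, the Cauchy–Binet formula applied to $A=\sum_j\pi_jz_jz_j^\top$ gives
$$\det A\le\sum_{|S|=r}\prod_{j\in S}\pi_j\le1/r!.$$
Since $z_j$ is a linear image of $C_j$, we have $\|C_j\|^2_{V(\pi)^{-1}}\ge\|z_j\|^2_{A^{-1}}$. If $A$ is singular, the right side is infinite for some $j\in U_1$. Otherwise its values on $U_1$ are the diagonal entries of $A^{-1}$, whose product is at least $r!\ge(r/e)^r$ by Hadamard's inequality. Hence $\rho(U_1)\ge r/e$.

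If $k<3d$, then $r\ge k/3\ge N/21$, and $U_1$ suffices.

Otherwise $r=d$. Let $U_2$ be a $k$-set with maximum Gram determinant, and take a member of $\Pi_N$ with weight $1/N$ on each arm of $U_2$. By Lemma E.3, every arm outside $U_2$ has variance at most
$$\frac{Nd}{k+1-d}\le\frac{21d}2$$
under this design. Averaging it with a design attaining $\rho(U_2)$ shows that $\rho\le\max\{2\rho(U_2),21d\}$. If $\rho\le21d$, use $U_1$. Otherwise use $U_2$. □

**Lemma D.3.** *There are a set $U$ with $|U|\le k$ and a finitely supported random vector $u$ such that $\max_{j\in U}\langle u,C_j\rangle\ge1$ always, and the numbers $s_j=\mathbb E\langle u,C_j\rangle^2$ satisfy*
$$\sum_j\pi_js_j\le60/\Gamma\qquad\text{for all }\pi\in\Pi_N.$$

*Proof.* Take $U$ from Lemma D.2. Since $21e<60$, for each $\pi\in\Pi_N$ there are $j\in U$ and $u$ with $\langle u,C_j\rangle=1$ and $u^\top V(\pi)u<60/\Gamma$. The strict inequality persists in a neighborhood of $\pi$. By compactness, finitely many such vectors serve all of $\Pi_N$. Apply the minimax theorem to the payoff $\sum_j\pi_j\langle u,C_j\rangle^2$, with mixed strategies over this finite set. □

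## E Technical Lemmas

**Lemma E.1** (Gale & Shapley, 1962). *In any partial run of player-proposing GS on the true rankings, no player $p_i$ is rejected by $m_i^*$. If all players are held, the matching is $m^*$. Moreover, every arm that is good for some player is matched in $m^*$.*

The first two statements are the standard properties of deferred acceptance. The last holds because an unmatched good arm would form a blocking pair with that player.

**Lemma E.2.** *The inequalities in (1) hold.*

*Proof.* If $V(\pi)$ is invertible, then $\sum_j\pi_j\|C_j\|^2_{V(\pi)^{-1}}=d$. Otherwise some variance is infinite. Hence $\rho\ge d$.

Let $a=\max\{1,N\max_j\pi_j^*\}$. The weights $\pi^*/a$ obey the cap and, since $K\ge N$, can be increased to a member of $\Pi_N$. The Kiefer–Wolfowitz theorem gives $\rho\le ad$.

Finally, $\pi_j^*C_jC_j^\top\preceq V(\pi^*)$ implies $\pi_j^*\|C_j\|^2_{V(\pi^*)^{-1}}\le1$. The variance equals $d$ on the support, so $\pi_j^*\le1/d$. □

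**Lemma E.3** (determinant exchange; see Bhaskara et al., 2023). *Let $W$ be a set of arms with $|W|\ge k\ge d$. Let $S\subseteq W$ be a $k$-set maximizing the determinant of $G=\sum_{s\in S}C_sC_s^\top$ on the span of the contexts in $W$. Then*
$$\|C_j\|^2_{G^{-1}}\le\frac d{k+1-d}\qquad\text{for }j\in W\setminus S.$$
*In particular, a set satisfying (2) exists for every window.*

*Proof.* The case of zero span is trivial. Otherwise work in the span, put $G'=G+C_jC_j^\top$, and let $\tau_s=\|C_s\|^2_{(G')^{-1}}$ for $s\in S\cup\{j\}$. These $k+1$ numbers sum to at most $d$.

Deleting $s$ multiplies $\det G'$ by $1-\tau_s$. By maximality, $\tau_j$ is the smallest of them, so $\tau_j\le d/(k+1)$. The Sherman–Morrison formula gives $\|C_j\|^2_{G^{-1}}=\tau_j/(1-\tau_j)$, proving the bound.

Arms in $S$ have variance at most 1. To obtain (2), take $k=3d$, or take the whole window if it is smaller. □

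**Lemma E.4** (standard results).

- *Kiefer–Wolfowitz* (Lattimore & Szepesvári, 2020, Theorem 21.1). A G-optimal design satisfies $\|C_j\|^2_{V(\pi^*)^{-1}}\le d$ for every $j$, with equality on its support.
- *Kőnig.* A bipartite multigraph of maximum degree $D$ has a proper edge coloring with $D$ colors.
- *Birkhoff–von Neumann.* A nonnegative matrix with row sums 1 and column sums at most 1 is a convex combination of matchings covering all rows.
- *Golden–Thompson.* For symmetric matrices $A,B$, we have $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
- *Bretagnolle–Huber* (Lattimore & Szepesvári, 2020, Theorem 14.2). For probability measures $P,P'$ and any event $E$, we have $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P,P')}$.
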